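\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\be}{\mathbf e}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\db}{\hat\beta_j^{(db)}}

\title{A Short Proof of the Validity of Differentially Private Confidence Intervals in High-Dimensional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Cai, Li, Xia and Zhang: their debiased confidence interval for a coefficient in sparse linear regression is differentially private and has asymptotically nominal coverage, without knowledge of the sparsity. The coverage proof rests on one inequality for averages of truncated products, which follows from Bernstein's inequality and a union bound. The gradients, the information criterion, the debiasing term and the variance estimate are all built from such averages. We therefore need no restricted eigenvalue theorem, no independence between iterates and data, and no earlier result on private regression, and we follow the iteration at only one sparsity level. The published statement needs three corrections, and we give a counterexample for each.
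\end{abstract}

\section{Introduction}

Statistics computed from confidential records can disclose those records. Differential privacy (DP) limits this risk by randomizing what is released \citep{dmns}. Private procedures usually also truncate the contribution of each record. A private confidence interval has to keep its coverage under both changes.

We study this problem in the linear model $Y=X^\top\beta+e$, where $\beta\in\R^p$ is sparse and $p$ may be far larger than the sample size $n$. Without privacy constraints, an interval for $\beta_j$ is obtained by correcting a sparse estimate of $\beta$ with an estimated column of the precision matrix \citep{zz,vdg,jm}.

Under privacy constraints, \citet{cwz} estimated $\beta$ at a known sparsity by combining iterative hard thresholding \citep{jtk} with the peeling mechanism of \citet{dsz}. \citet{clxz}, henceforth CLXZ, added a private Bayesian information criterion (BIC) to choose the sparsity, and a private debiasing step. Their Theorem 2, which asserts privacy and coverage of the resulting interval, is our subject. See \citet{znz} for a related federated construction.

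The proof in CLXZ first argues that truncation never affects any iterate. It then imports the convergence theorem of \citet{cwz} for $\beta$, and adapts its long descent argument to the precision column. Each of the two BIC steps is analyzed with the restricted eigenvalue theorem of \citet{rz}, separately for underfitted and overfitted models. The second case requires every overfitted model to converge.

Shorter analyses of the iteration are now available \citep{score,crb}. The closest to ours is the one-step contraction in Lemma 8.3 of \citet{cwz26}. It assumes bounds on empirical sparse eigenvalues, a batch independent of the current iterate, and inactive truncation. It would shorten the descent argument of CLXZ and leave the other steps in place. Moreover, the independence, which CLXZ also invoke, is not available for their algorithm: each sparsity level starts from the output of the previous one and reuses the same batches.

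Our contributions are as follows.
\begin{enumerate}
\item We compare the \emph{truncated} sample quantities directly with \emph{untruncated} population quantities, uniformly over sparse vectors (Lemma \ref{lem:G}). This one elementary bound serves every stage of the coverage proof, and it makes the dependence between iterates and data irrelevant.
\item We treat $\beta$ and the precision column together (Theorem \ref{thm:est}). At one sparsity level the iteration is a perturbed population contraction. One comparison of BIC values then bounds both the error and the size of the selected model, with no case distinction.
\item We deduce the theorem of CLXZ (Theorem \ref{thm:main}), using only the textbook tools in Appendix \ref{app:tools} and the central limit theorem. Section \ref{sec:ci} lists the corrections that the published statement requires.
\end{enumerate}

The individual techniques are not new. Lemma \ref{lem:peel} is a noisy form of the near-nonexpansiveness of hard thresholding \citep{sl}. Viewing an algorithm as a population contraction plus a uniform error follows \citet{bwy}. Covering arguments are standard, and are applied to gradients in private learning by \citet{levy}. Letting a penalty absorb the fluctuations of large models is the method of \citet{bbm}.

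\textit{Notation:} We write $\|v\|$ for the Euclidean norm and $\|v\|_0$ for the size of $\supp(v)$, and call $v$ $d$-sparse if $\|v\|_0\le d$. The vector $v_S$ equals $v$ on $S$ and zero elsewhere, and $\be_j$ is the $j$th basis vector. The map $\Pi_R$ is the projection onto the Euclidean ball of radius $R$, so on scalars it truncates to $[-R,R]$. Both $a\lesssim b$ and $a=O(b)$ mean that $|a|$ is at most a constant times $b$ for large $n$. Throughout, $p\ge2$, $\varepsilon>0$ and $\delta\in(0,1)$ may depend on $n$, and
\[
\ell=\log(np),\qquad \ell_\delta=\log(1/\delta)+\log\log n .
\]

\section{Preliminaries}

The data $D=\{(x_i,y_i)\}_{i=1}^n$ are independent and identically distributed, with $y_i=x_i^\top\beta+e_i$. Two datasets are neighbors if they differ in one record. Privacy statements concern all datasets with $\max_i\|x_i\|_\infty\le c_x$, whether or not they follow the model.

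\begin{definition}[Privacy and sensitivity]
An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pro\{\mathcal M(D)\in E\}\le e^\varepsilon\Pro\{\mathcal M(D')\in E\}+\delta$ for all neighbors $D,D'$ and measurable $E$. The sensitivity of a real statistic is its largest change between neighbors.
\end{definition}

Sparse vectors are released by peeling, recalled in Algorithm \ref{alg:peel}. The next lemma says that peeling barely increases the distance to a much sparser vector.

\begin{algorithm}[ht]
\caption{$\mathrm{Peel}(v,d,\mu)$ \citep{dsz,cwz}}\label{alg:peel}
\begin{algorithmic}[1]
\State Start with $S=\emptyset$. All noise variables below are fresh $\mathrm{Laplace}(\mu)$ draws.
\State Repeat $\min(d,p)$ times: add noise to each $|v_l|$, $l\notin S$, and put the maximizing index in $S$.
\State Return $v_S$, with noise added to each coordinate in $S$.
\end{algorithmic}
\end{algorithm}

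\begin{lemma}\label{lem:peel}
Let $\theta$ be $s$-sparse with $1\le s\le d$. If all noise variables in Algorithm \ref{alg:peel} lie in $[-\nu,\nu]$, then its output $\tilde v$ satisfies, with $U=S\cup\supp(\theta)$,
\[
\|\tilde v-\theta\|\le\big(1+\sqrt{s/d}\big)\|(v-\theta)_U\|+3\nu\sqrt d .
\]
\end{lemma}

\section{Differentially Private Estimation}

Put $\xi_i=(x_i^\top,e_i)^\top\in\R^{p+1}$ and $\Sigma=\E x_ix_i^\top$. Let $\Omega=\Sigma^{-1}$, and let $w=\Omega\be_j$ be the column for the coordinate of interest.

\begin{condition}\label{c:model}
There are positive constants $L,c_x,\sigma,\kappa$ such that the eigenvalues of $\Sigma$ lie in $[1/L,L]$, $\|x_i\|_\infty\le c_x$, $\E(e_i\mid x_i)=0$, $\E(e_i^2\mid x_i)=\sigma^2$, and $\E\exp\{(\xi_i^\top u)^2/\kappa^2\}\le2$ for all unit vectors $u$.
\end{condition}

\begin{condition}\label{c:sparse}
The vector $\beta$ is $s$-sparse and $w$ is $s_j$-sparse, where $1\le s,s_j\le p$. Also $\|\beta\|\le c_0$ for a constant $c_0$.
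\end{condition}

These conditions describe the sub-Gaussian linear model of CLXZ. Identify $v\in\R^p$ with $(v^\top,0)^\top\in\R^{p+1}$, and set $\Gamma=\E\xi_i\xi_i^\top=\operatorname{diag}(\Sigma,\sigma^2)$ and $\bar\beta=(\beta^\top,1)^\top$. The two estimation tasks then have a common form:
\[
\begin{array}{l|cccccc}
 &\text{target }\theta&\text{sparsity }s_\theta&b&\text{response }\tilde y_i=\xi_i^\top b&a&H\\\hline
\text{regression}&\beta&s&\bar\beta&y_i&0&2R\\
\text{precision}&w&s_j&0&0&\be_j&R
\end{array}
\]
Here $R$ is the truncation level, and $H$ bounds the truncated residuals. The loss, and the gradient on a batch $\mathcal S_t$, are
\[
Q(v)=\frac1n\sum_{i=1}^n\{\Pi_R(x_i^\top v)-\Pi_R(\tilde y_i)\}^2-2a^\top v,\qquad
g_t(v)=\frac1{|\mathcal S_t|}\sum_{i\in\mathcal S_t}x_i\{\Pi_R(x_i^\top v)-\Pi_R(\tilde y_i)\}-a .
\]

Algorithm \ref{alg:est} combines Algorithms 2 and 3 of CLXZ, at the budget $(\varepsilon/4,\delta/4)$ that their interval assigns to each. For the precision task we have doubled their criterion, which only renames $c_B$. We have also fixed the sign of the gradient to agree with their proof.

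\begin{algorithm}[ht]
\caption{Adaptive private estimation of $\theta\in\{\beta,w\}$}\label{alg:est}
\begin{algorithmic}[1]
\Require Tuning parameters $K,T,R,C,\eta,c_B$ and a fixed initial vector $v$.
\State Split the indices at random into batches $\mathcal S_0,\dots,\mathcal S_{T-1}$ of nearly equal size.
\State Set $\varepsilon'=\varepsilon/\{4T(K+2)\}$, $\delta'=\delta/\{4T(K+1)\}$ and $\Delta_t=2\eta Hc_x/|\mathcal S_t|$.
\For{$k=0,\dots,K$}
\For{$t=0,\dots,T-1$}
\State $v\gets\Pi_C\{\mathrm{Peel}(v-\eta g_t(v),2^k,\mu_{k,t})\}$, where $\mu_{k,t}=2\Delta_t\sqrt{3\cdot2^k\log(1/\delta')}/\varepsilon'$.
\EndFor
\State Store the candidate $v^{[k]}=v$.
\EndFor
\State Draw independent $z_k\sim\mathrm{Laplace}\{8H^2(K+2)/\varepsilon\}$. Let $\hat k$ minimize $nQ(v^{[k]})+\pen(k)+z_k$, where
\[
\pen(k)=c_B\Big\{2^k\log p\log n+\frac{4^k\log^2p\,\log(4/\delta)\log^7n}{n(\varepsilon/4)^2}\Big\}.
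\]
\Ensure $\hat\theta=v^{[\hat k]}$.
\end{algorithmic}
\end{algorithm}

CLXZ have one more step. Before storing a candidate, they rescale it:
\begin{equation}\label{eq:rescale}
v\gets v\big/\max\{1,\max_i|x_i^\top v|/R\}.
\end{equation}
This step reads the data without adding noise and can destroy privacy (Example 1 in Appendix \ref{app:ex}), so we omit it. Our accuracy and coverage results are proved both with and without it.

\begin{condition}\label{c:tune}
The quantities $\eta\in(0,1/L]$, $C\ge\|\theta\|$ and $M\ge C+1$ are constants, and $c_B$ is a sufficiently large constant. With $\gamma=\eta/L$,
\[
\kappa M\sqrt{2\log n}\le R\lesssim\sqrt{\log n},\qquad \gamma^{-1}\log n\le T\lesssim\log n,\qquad \log_2(4s_\theta/\gamma^2)\le K\lesssim\log n .
\]
Apart from $M$ and $R$, the parameters may differ between the two tasks.
\end{condition}

This covers the tuning of CLXZ. They take $R$ to be a large multiple of $\sqrt{\log n}$, $T=\rho L^2\{\log n+O(1)\}$ and $2^K>\rho L^4s_\theta$ for a suitable constant $\rho$. With the step size $\eta=1/(3L)$ from their proof, any $\rho\ge36$ suffices.

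We now state the key inequality. For a nonempty set $I$ of indices, and for $\psi$ equal to either $\Pi_R$ or the identity, define
\[
G_I^\psi(u,v)=\frac1{|I|}\sum_{i\in I}\psi(\xi_i^\top u)\,\Pi_R(\xi_i^\top v)-u^\top\Gamma v .
\]
We write simply $G$ when $I$ is the whole sample and $\psi=\Pi_R$.

\begin{lemma}\label{lem:G}
Assume Condition \ref{c:model}. Let $M$ be a constant, let $R\ge\kappa M\sqrt{2\log n}$, and let $I$ be independent of the data. With probability $1-O(n^{-2})$, for all $d\ge1$ and all $d$-sparse $u,v,u',v'\in\R^{p+1}$ of norm at most $M$,
\begin{equation}\label{eq:G}
|G_I^\psi(u,v)-G_I^\psi(u',v')|\lesssim\big(\|u-u'\|+\|v-v'\|\big)\sqrt{\frac{d\ell}{|I|}}+\frac{d\ell}{|I|}.
\end{equation}
In particular, taking $u'=v'=0$ gives $|G_I^\psi(u,v)|\lesssim\sqrt{d\ell/|I|}$ whenever $d\ell\le|I|$.
\end{lemma}

In both tasks, $u^\top\Gamma b+u^\top a=u^\top\Sigma\theta$ for every $u\in\R^p$. Expanding the definitions therefore gives the exact identities
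\begin{align}
u^\top g_t(v)&=u^\top\Sigma(v-\theta)+G^{\rm id}_{\mathcal S_t}(u,v)-G^{\rm id}_{\mathcal S_t}(u,b),\label{eq:grad}\\
Q(v)&=q+(v-\theta)^\top\Sigma(v-\theta)+G(v,v)-2G(v,b)+G(b,b),\label{eq:loss}
\end{align}
where $q=b^\top\Gamma b-\theta^\top\Sigma\theta$. In the regression task $q=\sigma^2$. Lemma \ref{lem:G} controls all the $G$ terms, and this leads to the rate
\[
r(s)=\frac{s\ell\log n}{n}+\frac{s^2\ell^2\ell_\delta\log^7n}{n^2\varepsilon^2}+\frac{\log^3n}{n\varepsilon}.
\]

\begin{theorem}\label{thm:est}
Assume Conditions \ref{c:model}--\ref{c:tune} and $r(s_\theta)\to0$. In either task, with probability $1-O(1/n)$,
\[
\|\hat\theta-\theta\|^2+\|\hat\theta\|_0\,\ell/n\lesssim r(s_\theta).
\]
If $s_\theta r(s_\theta)\to0$, the same holds when the rescaling \eqref{eq:rescale} is included.
\end{theorem}

The bound on $\|\hat\theta\|_0$ allows Lemma \ref{lem:G} to be applied again to the selected estimates, however large the largest candidate model is.

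\section{Differentially Private Confidence Interval}\label{sec:ci}

Algorithm \ref{alg:ci} is Algorithm 4 of CLXZ. The quantity printed there as $\hat V_j^2$ is read as the variance estimate $\hat V_j$, as in their proof.

\begin{algorithm}[ht]
\caption{Private confidence interval for $\beta_j$ at level $1-\alpha$}\label{alg:ci}
\begin{algorithmic}[1]
\State Compute $\hat\beta$ and $\hat w$ by Algorithm \ref{alg:est}.
\State Draw independent $Z\sim N(0,V_c)$ and $Z'\sim N(0,4V_c)$, where $V_c=32(4R^2/n)^2\log(5/\delta)/\varepsilon^2$.
\State Set $\db=\hat\beta_j+n^{-1}\sum_i\Pi_R(x_i^\top\hat w)\{\Pi_R(y_i)-\Pi_R(x_i^\top\hat\beta)\}+Z$.
\State Set $\hat\sigma^2=n^{-1}\sum_i\{\Pi_R(y_i)-\Pi_R(x_i^\top\hat\beta)\}^2+Z'$ and $V=\max(\hat w_j\hat\sigma^2,0)$.
\Ensure The interval $I_j$ with endpoints $\db\pm\Phi^{-1}(1-\alpha/2)\sqrt{V/n}$, where $\Phi$ is the standard normal distribution function.
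\end{algorithmic}
\end{algorithm}

The average in Step 3 equals $\hat w^\top\Sigma(\beta-\hat\beta)+G(\hat w,\bar\beta)-G(\hat w,\hat\beta)$. Since $\hat\beta_j-\beta_j=w^\top\Sigma(\hat\beta-\beta)$, we obtain a third exact identity,
\begin{equation}\label{eq:db}
\db-\beta_j=(w-\hat w)^\top\Sigma(\hat\beta-\beta)+G(\hat w,\bar\beta)-G(\hat w,\hat\beta)+Z .
\end{equation}
The first term is a product of two estimation errors, and Lemma \ref{lem:G} replaces the estimates by their targets in the next two.

\begin{theorem}[Privacy and coverage]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For all tuning parameters and all $\varepsilon\le15\log(4/\delta)$, Algorithm \ref{alg:ci} is $(\varepsilon,\delta)$-DP.
\item[(b)] Assume Conditions \ref{c:model}--\ref{c:tune}, put $s_0=\max(s,s_j)$, and suppose that
\begin{equation}\label{eq:rates}
\begin{gathered}
s_0\log p\log n=o(n^{1/2}),\qquad s_0^2\log^2p\;\ell_\delta\log^7n/\varepsilon^2=o(n^{3/2}),\\
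\log^3n/\varepsilon=o(n^{1/2}),\qquad \log n\sqrt{\log(1/\delta)}/\varepsilon=o(n^{1/2}).
\end{gathered}
\end{equation}
Then $\Pro(\beta_j\in I_j)\to1-\alpha$, with or without the rescaling \eqref{eq:rescale}.
\end{enumerate}
\end{theorem}

This is Theorem 2 of CLXZ with three corrections. Appendix \ref{app:ex} shows that none of them can simply be dropped.

First, privacy is claimed only without the rescaling, since it can fail with it (Example 1).

Second, part (a) states a range for $\varepsilon$. The range contains every $\varepsilon\le20$, whereas the Gaussian mechanism theorem on which CLXZ rely \citep[Theorem 3.22]{dr} assumes $\varepsilon/4<1$. For unrestricted $\varepsilon$ the privacy claim is false (Example 2). Part (b) has no upper bound on $\varepsilon$.

Third, CLXZ print $\log(1/\delta)$ where \eqref{eq:rates} has $\ell_\delta$. Their proof treats the two as the same order when it replaces $\log(T/\delta)$ by $\log(1/\delta)$ in their Appendix A.2. The two sets of hypotheses are equivalent if $\delta\le1/\log n$. They are also equivalent if $\varepsilon\ge n^{-1/5}$, because the first condition in \eqref{eq:rates} then makes the extra term negligible. In the remaining corner the printed coverage claim can fail (Example 3).

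\section{Discussion}

The coverage proof uses Lemma \ref{lem:G} through the three identities \eqref{eq:grad}, \eqref{eq:loss} and \eqref{eq:db}. It also shows that two features of the original construction are unnecessary. CLXZ cap the model size at $2^K=O(\sqrt n/\log^2p)$ and suggest cross-fitting to go further, while here the only upper bound is $K=O(\log n)$. Also, the proofs use only $|\mathcal S_t|\gtrsim n/T$ and never the disjointness of the batches, so both theorems hold if every gradient uses the whole sample. We have not considered the false discovery rate results of CLXZ.

\appendix

\section{Proofs}

\subsection{Proofs of the two lemmas}

\begin{proof}[Proof of Lemma \ref{lem:peel}]
Let $A=\supp(\theta)\setminus S$ and $B=S\setminus\supp(\theta)$. Since $v_S-\theta=(v-\theta)_U-v_A$,
\[
\|\tilde v-\theta\|\le\|(v-\theta)_U\|+\|v_A\|+\nu\sqrt d .
\]
We are done if $A$ is empty. Otherwise $|S|=d$, and with $c=|S\cap\supp(\theta)|<s$ we have $|A|/|B|\le(s-c)/(d-c)\le s/d$. Every $l\in A$ lost a selection round to every $m\in B$, so $|v_l|\le\min_{m\in B}|v_m|+2\nu\le\|v_B\|/\sqrt{|B|}+2\nu$. Hence $\|v_A\|\le\sqrt{s/d}\,\|v_B\|+2\nu\sqrt d$. Finally, $v_B=(v-\theta)_B$ and $B\subseteq U$.
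\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:G}]
First fix the four vectors, and put $h=\|u-u'\|+\|v-v'\|\le4M$. Each of $|\xi_i^\top u|$ and $|\xi_i^\top v|$ exceeds $R$ with probability at most $2n^{-2}$, and their product has bounded second moment. By the Cauchy--Schwarz inequality, $|\E G_I^\psi(u,v)|\lesssim1/n$, and likewise for $(u',v')$. Both $\psi$ and $\Pi_R$ are $1$-Lipschitz and vanish at zero. So the $i$th summands for $(u,v)$ and $(u',v')$ differ by at most
\[
|\xi_i^\top(u-u')|\,|\xi_i^\top v|+|\xi_i^\top u'|\,|\xi_i^\top(v-v')|,
\]
which has sub-exponential norm at most $\kappa^2Mh$. Bernstein's inequality now gives \eqref{eq:G} for these vectors, except with probability $2e^{-18d\ell}$.

Next consider the $d$-sparse vectors of norm at most $M$ with entries in $(np)^{-2}\mathbb Z$. For large $n$ there are at most $\{(p+1)(2Mn^2p^2+1)\}^d\le e^{4d\ell}$ of them. Thus \eqref{eq:G} holds for all $d$ and all quadruples of such vectors, except with probability $\sum_{d\ge1}2e^{-2d\ell}=O(n^{-2})$.

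Finally, round general vectors toward zero onto this grid. Rounding preserves the sparsity and norm bounds, and moves each vector by at most $\sqrt{p+1}/(np)^2$. Except with probability $2ne^{-n/\kappa^2}$, we have $\max_ie_i^2\le n$. Then $G_I^\psi$ is Lipschitz in each argument on the ball of radius $M$, with constant $M(\max_i\|\xi_i\|^2+\|\Gamma\|)\lesssim np$. Rounding therefore changes $h$ and the left side of \eqref{eq:G} by $O(1/n)$. These changes are absorbed because $d\ell/|I|\ge1/n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}

Write $s=s_\theta$ and $r=r(s)$. We work on the event that Lemma \ref{lem:G} holds for $G$ and for every $G^{\rm id}_{\mathcal S_t}$. Let $k^*$ be the least integer with $d:=2^{k^*}\ge4s/\gamma^2$. Then $2\le k^*\le K$ and $d\lesssim s$.

A $\mathrm{Laplace}(\mu)$ variable exceeds $t\mu$ in absolute value with probability $e^{-t}$, and level $k^*$ uses at most $2Tp^2$ such variables. So, with probability $1-O(1/n)$, they are all bounded by $\nu=2\ell\max_t\mu_{k^*,t}$, and each $|z_k|$ is at most $2\log n$ times its scale. These bounds give
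\begin{equation}\label{eq:noise}
\nu\sqrt d\lesssim\frac{s\ell\sqrt{\ell_\delta}\,RT^2K}{n\varepsilon}\lesssim\sqrt r,\qquad \max_k\frac{|z_k|}n\lesssim\frac{R^2K\log n}{n\varepsilon}\lesssim r .
\end{equation}

\emph{Step 1: the candidate at level $k^*$ is accurate.} Every iterate $v$ at this level, including the starting one, is $d$-sparse with $\|v\|\le C$. Let $U$ be any set of at most $2d$ coordinates. Apply \eqref{eq:grad} and Lemma \ref{lem:G} to unit vectors $u$ supported on $U$. Since $d\ell/|\mathcal S_t|\lesssim r\to0$, we get $\|\{g_t(v)-\Sigma(v-\theta)\}_U\|\lesssim\sqrt r$. The eigenvalues of $I_p-\eta\Sigma$ lie in $[0,1-\gamma]$, so
\[
\|\{v-\eta g_t(v)-\theta\}_U\|\le(1-\gamma)\|v-\theta\|+O(\sqrt r).
\]
The projection $\Pi_C$ does not increase the distance to $\theta$, and $\sqrt{s/d}\le\gamma/2$. By Lemma \ref{lem:peel} and \eqref{eq:noise}, the next iterate $v^+$ satisfies
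\[
\|v^+-\theta\|\le(1+\gamma/2)(1-\gamma)\|v-\theta\|+O(\sqrt r)\le(1-\gamma/2)\|v-\theta\|+O(\sqrt r).
\]
The starting error is at most $2C$ and $(1-\gamma/2)^T\le n^{-1/2}\le\sqrt r$. Hence $\|v^{[k^*]}-\theta\|^2\lesssim r$.

\emph{Step 2: the selected candidate is accurate and sparse.} Put $h_k=\|v^{[k]}-\theta\|$ and $\lambda_k=(2^k+s)\ell/n$. Each $v^{[k]}$ is $2^k$-sparse with norm at most $C$. By \eqref{eq:loss} and Lemma \ref{lem:G},
\[
\big|Q(v^{[k]})-Q(\theta)-(v^{[k]}-\theta)^\top\Sigma(v^{[k]}-\theta)\big|\le A_0(h_k\sqrt{\lambda_k}+\lambda_k)\le\frac{h_k^2}{2L}+A_1\lambda_k ,
\]
for constants $A_0,A_1$ that do not depend on $c_B$. Comparing the criterion at $\hat k$ and at $k^*$ gives
\[
\frac{h_{\hat k}^2}{2L}+\frac{\pen(\hat k)}n-A_1\lambda_{\hat k}
\le2Lh_{k^*}^2+A_1\lambda_{k^*}+\frac{\pen(k^*)}n+2\max_k\frac{|z_k|}n\lesssim r .
\]
Since $\ell\le3\log p\log n$, any $c_B\ge3(A_1+1)$ makes the left side at least $h_{\hat k}^2/(2L)+2^{\hat k}\ell/n-A_1s\ell/n$. As $s\ell/n\le r$, the first claim follows.

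\emph{The rescaling.} Step \eqref{eq:rescale} preserves sparsity and the norm bound, which are all that we used at levels other than $k^*$. It remains to check that it leaves the last iterate $v$ at level $k^*$ unchanged. With probability at least $1-2/n$ we have $\max_i|x_i^\top\theta|\le\kappa C\sqrt{2\log n}$. By Step 1, $|x_i^\top(v-\theta)|\le c_x\sqrt{2d}\,\|v-\theta\|\lesssim\sqrt{sr}\to0$. So $\max_i|x_i^\top v|\le R$ for large $n$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\emph{(a) Privacy.} Fix the batches, which do not depend on the data, and put $\Lambda=\log(4/\delta)$. We add up the costs of all releases, each given the earlier ones, using the rules for zero-concentrated privacy (zCDP) in Appendix \ref{app:tools}.

Each coordinate of $v-\eta g_t(v)$ has sensitivity at most $\Delta_t$. A call to Peel makes at most $2^k$ noisy selections and $2^k$ Laplace releases, so its $\varrho$-cost is at most
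\[
\frac{2^k}2\Big\{\Big(\frac{2\Delta_t}{\mu_{k,t}}\Big)^2+\Big(\frac{\Delta_t}{\mu_{k,t}}\Big)^2\Big\}=\frac{5\varepsilon'^2}{24\log(1/\delta')}.
\]
Each task makes $T(K+1)$ calls, with $T(K+1)\varepsilon'^2\le\varepsilon^2/64$ and $\log(1/\delta')\ge\Lambda$. The calls in both tasks thus cost at most $5\varepsilon^2/(768\Lambda)$. The two averages in Algorithm \ref{alg:ci} have sensitivity at most $4R^2/n$, so their releases cost at most $\varepsilon^2/(64\Lambda)$ and $\varepsilon^2/(256\Lambda)$. These three costs sum to less than $\varepsilon^2/(36\Lambda)$.

The score $nQ(v)$ has sensitivity at most $H^2$, so each of the two BIC selections is $(\varepsilon/8,0)$-DP. The whole algorithm is therefore $(\varepsilon/4,\varepsilon^2/(36\Lambda))$-zCDP. It is $(\varepsilon,\delta)$-DP because
\[
\frac\varepsilon4+\frac{\varepsilon^2}{36\Lambda}+\frac\varepsilon3\le\varepsilon\qquad\text{when }\varepsilon\le15\Lambda .
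\]

\emph{(b) Coverage.} Write $r=r(s_0)$. The last two conditions in \eqref{eq:rates} give $\ell_\delta\log^2n/\varepsilon^2=o(n)$, so $Z$ and $Z'$ are $o_P(n^{-1/2})$. We also have $r=o(n^{-1/2})$. If $p\ge n^{1/8}$, this follows from \eqref{eq:rates} because $\ell\le9\log p$. If $p<n^{1/8}$, then $s_0\le p$ makes the first two terms of $r$ at most $n^{-3/4+o(1)}$, and \eqref{eq:rates} bounds the third. In particular $s_0r\to0$.

By Theorem \ref{thm:est}, with probability tending to one, $\|\hat\beta-\beta\|+\|\hat w-w\|\lesssim\sqrt r$, and the vectors $\hat\beta,\hat w,\beta,\bar\beta,w$ are all $d$-sparse for some $d$ with $d\ell/n\lesssim r$. Then \eqref{eq:db} and Lemma \ref{lem:G} give
\[
\db-\beta_j=G(w,\bar\beta)-G(w,\beta)+O(r)+Z .
\]
With probability at least $1-6/n$, none of the $3n$ variables $x_i^\top w$, $x_i^\top\beta$, $y_i$ exceeds $R$ in absolute value. Since $w^\top\Gamma(\bar\beta-\beta)=0$, it follows that
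\[
\sqrt n(\db-\beta_j)=\frac1{\sqrt n}\sum_{i=1}^n(x_i^\top w)e_i+o_P(1).
\]
The summands are independent and centered, with variance $\sigma^2\Omega_{jj}\ge\sigma^2/L$ and bounded third absolute moments. By Lyapunov's theorem, $\sqrt n(\db-\beta_j)/(\sigma^2\Omega_{jj})^{1/2}$ converges in distribution to $N(0,1)$.

Finally, $\hat w_j=\Omega_{jj}+O_P(\sqrt r)$. By \eqref{eq:loss} and Lemma \ref{lem:G}, $\hat\sigma^2=Q(\hat\beta)+Z'=\sigma^2+O_P(\sqrt r)+Z'$. Hence $V/(\sigma^2\Omega_{jj})\to1$ in probability, and Slutsky's theorem completes the proof. \qed

\section{Counterexamples to the Uncorrected Statement}\label{app:ex}

The proofs above do not use this appendix. In all three examples, $K$ is fixed and the initial vectors are zero.

In the first two, $p$ is also fixed and $\eta T\ge C$, and we use two observations. The length of $I_j$ reveals $V$. If all $x_i$ vanish, then $g_t=-\be_j$ in the precision task, so $\hat w\to C\be_j$ as the total peeling noise tends to zero.

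\paragraph{Example 1: the rescaling is not private.}
Include \eqref{eq:rescale}, and take $\varepsilon=1$, $\delta=1/2$ and $c_x=2R/C$. Let $D$ consist of $n$ copies of $(x,y)=(0,1)$. Obtain $D'$ by changing one covariate vector to $c_x\be_j$. Let $n\to\infty$ with $R\asymp\sqrt{\log n}$ and $T\asymp\log n$. Then $\hat\sigma^2\to1$ in probability on both datasets, and $V\to C$ on $D$. On $D'$ the rescaling forces $|\hat w_j|\le R/c_x=C/2$. So the probability of $\{V>3C/4\}$ tends to one on $D$ and to zero on $D'$. This violates $(1,1/2)$-DP for every large $n$.

\paragraph{Example 2: privacy fails for very large $\varepsilon$.}
This is the known limitation of the classical Gaussian calibration \citep{bw}. Fix everything except $\varepsilon$, and let $\varepsilon\to\infty$. Let $D$ consist of zero records, and obtain $D'$ by changing one response to $R$. The probability of $\{V>CR^2/(2n)\}$ tends to one on $D'$. On $D$ this event requires $|Z'|>R^2/(2n)$, which has probability at most $2e^{-c\varepsilon^2}$ for some $c>0$. Privacy would imply $1-o(1)\le2e^{\varepsilon-c\varepsilon^2}+\delta$, which is false.

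\paragraph{Example 3: $\ell_\delta$ cannot always be replaced by $\log(1/\delta)$.}
Take $j=1$, $C=3$, $\log p\asymp n^{0.45}$, $\varepsilon=n^{-0.45}$, $\delta=1-1/n$ and $\tau=n^{-0.2}$. Let the covariates be symmetric random signs, independent except that the first two have correlation $\tau$. Let the errors be independent standard normal variables, and let $\beta=\tau\be_2$. Then $w=(\be_1-\tau\be_2)/(1-\tau^2)$, and all rate conditions printed in CLXZ hold.

The following statements hold with probability tending to one. The peeling scale is $n^{-0.55+o(1)}$, so the largest noise in each selection round is $n^{-0.1+o(1)}$. The noise on coordinates 1 and 2, and on the released values, is $O(n^{-1/2})$. By Lemma \ref{lem:G}, every coordinate of $g_t(v)-\Sigma(v-\theta)$ is $O(n^{-0.27})$.

By induction, coordinate 2 is $O(\tau)$ before each peeling and is never selected. In the precision task, coordinate 1 is always selected and follows $v_1^+=(1-\eta)v_1+\eta+O(n^{-0.27})$. Every remaining coordinate in either task satisfies $|v_l^+|\le(1-\eta)|v_l|+O(n^{-0.27})$. Neither $\Pi_C$ nor the rescaling has any effect. Hence $\|\hat\beta\|+\|\hat w-\be_1\|=O(n^{-0.27})$.

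Now \eqref{eq:db} and Lemma \ref{lem:G} give $\db-\beta_j=n^{-0.4}+O_P(n^{-0.47})$. The interval has length $O_P(n^{-1/2})$, so its coverage tends to zero.

\section{Useful Tools}\label{app:tools}

\paragraph{Bernstein's inequality \citep[Sections 2.7--2.8]{ver}.}
For $m=1,2$, let $\|W\|_{\psi_m}=\inf\{c>0:\E\exp(|W/c|^m)\le2\}$. These are the sub-exponential and sub-Gaussian norms, and $\|WW'\|_{\psi_1}\le\|W\|_{\psi_2}\|W'\|_{\psi_2}$. There is an absolute constant $c$ such that, for independent $W_1,\dots,W_N$ with $\|W_i\|_{\psi_1}\le h$ and any $t>0$,
\[
\Pro\Big\{\Big|\frac1N\sum_{i=1}^N(W_i-\E W_i)\Big|>ch\Big(\sqrt{\frac tN}+\frac tN\Big)\Big\}\le2e^{-t}.
\]

\paragraph{Laplace mechanisms \citep[Section 3.3]{dr}.}
Adding $\mathrm{Laplace}(\mu)$ noise to a statistic of sensitivity at most $\Delta$ is $(\Delta/\mu,0)$-DP. Reporting only the index of the largest, or of the smallest, of several such independently perturbed statistics is $(2\Delta/\mu,0)$-DP. Indeed, given the other noise variables, an index wins when its own noise passes a threshold, and this threshold moves by at most $2\Delta$ between neighbors.

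\paragraph{Zero-concentrated privacy \citep{bs}.}
An algorithm is $(\zeta,\varrho)$-zCDP if, for every $\omega>1$, the R\'enyi divergence of order $\omega$ between its outputs on neighbors is at most $\zeta+\varrho\omega$. We use the following facts, numbered as in the arXiv version.
\begin{enumerate}
\item An $(\varepsilon,0)$-DP algorithm is both $(\varepsilon,0)$-zCDP and $(0,\varepsilon^2/2)$-zCDP (Lemma 3.2 and Proposition 1.4).
\item Adding $N(0,V)$ noise to a statistic of sensitivity at most $\Delta$ is $(0,\Delta^2/(2V))$-zCDP (Proposition 1.6).
\item Both parameters add under adaptive composition and are preserved by post-processing (Lemma 2.3).
\item A $(\zeta,\varrho)$-zCDP algorithm is $(\zeta+\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$ (Lemma 3.5).
\end{enumerate}

\end{document}
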